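\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{Example}[thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lsep}{\lambda_{\mathrm{sep}}}
\newcommand{\lG}{\lambda^{\Gamma}}
\newcommand{\ID}{\mathrm{ID}_{+}}

\begin{document}

\title{The Exact Separability Threshold for Random Induced Qubit--Qudit States}
\author{Claude}
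\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, as $d\to\infty$, a random state on $\C^2\otimes\C^d$ induced by an environment of dimension $s$ becomes separable at $s\sim(4+2\sqrt3)d$. This is also the point at which its partial transpose becomes positive. The proof rests on a separability criterion obtained by twisting the $\mathbb Z_2$-circulant decomposition. It applies to all unitarily invariant ensembles without outliers whose limit law is freely infinitely divisible with no negative jumps. For such ensembles on $\C^m\otimes\C^d$, with $m$ fixed and a limit law of connected support, we also show that the transposition is asymptotically optimal among all positive maps $M_m\to M_n$ with $n=o(d)$. For $m\ge16$ this gives entangled random states whose compressions to $\C^m\otimes V$ are separable for every subspace $V$ of dimension at most a small constant times $d$.
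\end{abstract}

\maketitle

\section{Introduction}

Let $A_d$ be a self-adjoint unitarily invariant random matrix of size $md$, written as an $m\times m$ array $(A_{ij})$ of $d\times d$ blocks, and let
\[
A_d^\Gamma=(A_{ji})_{i,j=1}^m\in M_m\otimes M_d
\]
be its partial transpose. Throughout, $m\ge 2$ is fixed and $d\to\infty$. If the eigenvalue distribution of $A_d$ tends to $\mu$, then by Arizmendi, Nechita and Vargas \cite{ANV} that of $A_d^\Gamma$ tends to
\begin{equation}\label{muGamma}
\mu^\Gamma=(D_{1/m}\mu)^{\boxplus m(m+1)/2}\boxplus(D_{-1/m}\mu)^{\boxplus m(m-1)/2},
\end{equation}
where $D_t$ denotes dilation by $t$.

This formula is of interest because a separable state has a positive partial transpose (PPT) \cite{Peres}. Thus, if $\mu^\Gamma$ charges the negative half-line, a state proportional to $A_d$ is typically entangled. In the opposite case the formula does not decide the matter, since entangled PPT states exist already on $\C^2\otimes\C^d$ for every $d\ge4$ \cite{PH}. We show that, for $m=2$ and a class of laws containing the Marchenko--Pastur laws, the left edge of $\mu^\Gamma$ nevertheless determines separability.

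\subsection*{Historical background}
The standard model of a random mixed state is the \emph{induced state} $\rho=W/\Tr W$, where
\begin{equation}\label{Wishart}
W=GG^*,\qquad G\text{ an }md\times s\text{ matrix of independent standard complex Gaussians}.
\end{equation}
Equivalently, $\rho$ is the partial trace over $\C^s$ of a uniformly random pure state on $\C^m\otimes\C^d\otimes\C^s$. For $m=d$, Aubrun \cite{Aubrun} proved that the PPT property appears at $s\sim4d^2$. Aubrun, Szarek and Ye \cite{ASY} proved that separability appears much later, at an $s$ of order between $d^3$ and $d^3\log^2d$. Their method extends to unequal dimensions, but it does not identify constants.

For fixed $m$ and $s\sim cmd$, Banica and Nechita \cite{BN} found the PPT threshold
\begin{equation}\label{cm}
c_m=2+2\sqrt{1-m^{-2}}.
\end{equation}
Less is known about separability in this regime. The closest work is that of Nechita \cite{Nechita}, who gave sufficient conditions on $\mu$ for separability and for entanglement. For $m=2$, Johnston's theorem on separability from the spectrum \cite{Johnston} gives separability when $c>7+4\sqrt3\approx13.93$, while $c_2=2+\sqrt3\approx3.73$. To our knowledge, the separability threshold had not been determined for any fixed $m$.

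A separate line of work explains the free convolutions in \eqref{muGamma} by cutting the partial transpose into free pieces. Mingo and Popa \cite{MP} did this for Wishart matrices with $m=2$, and Arizmendi and Mingo \cite{AM} used the cyclic diagonals for general $m$. Arizmendi and Zazueta-Obeso \cite{AZ} obtained a free $G$-circulant decomposition for every group $G$ of order $m$. Their decomposition is our starting point.

\subsection*{Main Results}
Take $m=2$ and the group $\mathbb Z_2=\{e,g\}$. The circulant decompositions of $A$ and of its partial transpose are $A=X_e+X_g$ and $A^\Gamma=X_e+Y_g$, where
\begin{equation}\label{components}
X_e=\begin{bmatrix}A_{11}&0\\0&A_{22}\end{bmatrix},\qquad
X_g=\begin{bmatrix}0&A_{12}\\A_{21}&0\end{bmatrix},\qquad
Y_g=\begin{bmatrix}0&A_{21}\\A_{12}&0\end{bmatrix}.
\end{equation}
So $A$ and $A^\Gamma$ are two points on the circle of matrices
\begin{equation}\label{twist}
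A^{(\alpha)}=X_e+\cos\alpha\,X_g+\sin\alpha\,Y_g,\qquad \alpha\in\R .
\end{equation}
Our key observation, Theorem \ref{criterion}, is that $A$ is separable whenever this whole circle is positive semidefinite. The criterion holds in every dimension $d$.

Now let $\lsep(A)$ be the largest $t$ for which $A-tI$ is separable. Suppose that $A_d$ has no outlying eigenvalues and that $\mu$ is freely infinitely divisible with no negative jumps. Our main result, Theorem \ref{main}, states that for $m=2$
\[
\lsep(A_d)\longrightarrow\min\supp\mu^\Gamma\qquad\text{in probability}.
\]
The reason is that, in the limit, the partial transpose is the least positive point of the circle \eqref{twist}. For induced states on $\C^2\otimes\C^d$ we deduce in Theorem \ref{threshold} that the separability threshold is
\[
s\sim(4+2\sqrt3)\,d .
\]
Hence there is no range of ratios $s/d$ in which these states are typically PPT and entangled. For example, in a random pure state of a large number $N$ of qubits, one qubit is typically separable from a given set of $k$ others exactly when $N\ge2k+4$.

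Our second result, Theorem \ref{growing}, holds for every fixed $m$, under the additional assumption that $\supp\mu$ is an interval. For each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one,
\[
(\varphi\otimes \mathrm{id})(A_d)\ \ge\ \min\supp\mu^\Gamma-\varepsilon
\]
for all unital positive maps $\varphi:M_m\to M_n$ with $n\le\delta d$. The maps may depend on $A_d$. In particular, for $c>c_m$, an induced state is typically separable on $\C^m\otimes V$ for every subspace $V\subset\C^d$ of dimension at most $\delta d$. Some restriction on the dimension is necessary: for $m\ge16$ and $c_m<c<m/4$, the state itself is typically entangled (Theorem \ref{hidden}).

We make no claim inside the critical window $s=(4+2\sqrt3+o(1))d$. We also leave open whether the two thresholds agree for $3\le m\le15$, and whether Theorem \ref{main} holds for every $\mu$.

Section \ref{prelim} collects the results that we quote. Section \ref{sec-twist} proves the separability criterion. Section \ref{sec-main} proves the two general theorems, and Section \ref{sec-wishart} applies them to Wishart matrices.

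\section{Preliminaries}\label{prelim}

\subsection{Separability and positive maps}
We write $M_n=M_n(\C)$ and denote the matrix units by $e_{ij}$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_2$, and $\lmin$ is the minimum of the spectrum. Inner products are linear in the second variable.

A matrix in $M_m\otimes M_d$ is \textbf{separable} if it is a finite sum of matrices $vv^*$ with $v=e\otimes f$. A positive semidefinite matrix that is not separable is \textbf{entangled}. The separable matrices form a closed convex cone with $I$ in its interior, so for self-adjoint $A$ we may define
\[
\lsep(A)=\max\{t\in\R: A-tI\text{ is separable}\}.
\]

All linear maps $\varphi:M_m\to M_n$ below satisfy $\varphi(b^*)=\varphi(b)^*$. For a $C^*$-algebra $\mathcal A$ and $A=(A_{ij})\in M_m(\mathcal A)$, put
\[
A^\varphi=\sum_{i,j}\varphi(e_{ij})\otimes A_{ij},\qquad C_\varphi=\sum_{i,j}\varphi(e_{ij})\otimes e_{ij}\in M_n\otimes M_m .
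\]
The matrix $C_\varphi$ is the \textbf{Choi matrix} of $\varphi$. We write $\Tr_m=\mathrm{id}\otimes\Tr$, so that $\Tr_mC_\varphi=\varphi(1)$.

Let $\mathcal P_n$ be the set of unital positive maps $M_m\to M_n$. Every $\varphi\in\mathcal P_n$ is a contraction and satisfies Kadison's inequality $\varphi(h)^2\le\varphi(h^2)$ for $h=h^*$; see \cite{Paulsen}. In particular $\|A^\varphi\|\le m^2\|A\|$.

\begin{thm}[\cite{HHH}]\label{horodecki}
A self-adjoint $A\in M_m\otimes M_n$ is separable if and only if $A^\varphi\ge0$ for all $\varphi\in\mathcal P_n$.
\end{thm}

The theorem is usually stated with all positive maps. Unital ones suffice, because one can add $\varepsilon\Tr(\cdot)I$ to $\varphi$ and then conjugate by $\varphi(1)^{-1/2}$.

We also need the matrix Fej\'er--Riesz theorem in degree one. It is equivalent to Ando's theorem on the numerical radius.

\begin{thm}[\cite{Rosenblum,Ando}]\label{FR}
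Let $D,N\in M_k$, and suppose that $D+wN+\bar wN^*\ge0$ whenever $|w|=1$. Then there are $Q_0,Q_1\in M_k$ with $D=Q_0^*Q_0+Q_1^*Q_1$ and $N=Q_0^*Q_1$.
\end{thm}

\subsection{Free probability}
Let $\mu$ be a compactly supported probability measure on $\R$, with free cumulants $\kappa_k(\mu)$. A \textbf{free model} for $\mu$ is a self-adjoint $a\in M_m(\mathcal A)$ that has law $\mu$ and is free from $M_m$. Here $\mathcal A$ is a $C^*$-algebra with a faithful tracial state $\tau$, and $M_m(\mathcal A)$ carries the state $\frac1m\Tr\otimes\tau$. The reduced free product provides such a model. By \cite[Thm.~14.18]{NS}, its entries have free cumulants
\begin{equation}\label{Rcyclic}
\kappa_k(a_{i_1j_1},\dots,a_{i_kj_k})=m^{1-k}\kappa_k(\mu)\Tr(e_{i_1j_1}\cdots e_{i_kj_k}).
\end{equation}
By faithfulness, the spectrum of $a^\varphi$ is the support of its law. The law of $a^\Gamma$ is \eqref{muGamma} \cite[Prop.~7.2]{ANV}. We write
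\[
\lG_m(\mu)=\min\supp\mu^\Gamma=\lmin(a^\Gamma).
\]

\begin{definition}
The class $\ID$ consists of the laws $\mu$ such that
\begin{equation}\label{LK}
\kappa_1(\mu)=\gamma,\qquad \kappa_k(\mu)=\int u^{k-2}\,d\sigma(u)\quad(k\ge2),
\end{equation}
for some $\gamma\in\R$ and some nonzero finite positive measure $\sigma$ with compact support in $[0,\infty)$.
\end{definition}

By the free L\'evy--Khintchine formula \cite[Thm.~13.16]{NS}, these are the nondegenerate compactly supported freely infinitely divisible laws with no negative jumps. They include the semicircle laws ($\sigma$ a multiple of $\delta_0$) and the Marchenko--Pastur laws $\pi_c$ ($\gamma=c$, $\sigma=c\delta_1$). They also include the compound free Poisson laws with bounded positive jumps, which describe weighted mixtures of random pure states.

The \textbf{full Fock space} over a Hilbert space $\mathcal K$ is $\mathcal F=\bigoplus_{k\ge0}\mathcal K^{\otimes k}=\C\Omega\oplus(\mathcal K\otimes\mathcal F)$. The creation operators are $\ell(f)\xi=f\otimes\xi$. For $T\in B(\mathcal K)$, the gauge operator is $\Lambda(T)=0\oplus(T\otimes1)$. By \cite[Prop.~13.5]{NS}, in the vacuum state the only joint free cumulants of creation, annihilation and gauge operators that can be nonzero are
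\begin{equation}\label{Fock}
\kappa_k\big(\ell(f)^*,\Lambda(T_2),\dots,\Lambda(T_{k-1}),\ell(f')\big)=\langle f,T_2\cdots T_{k-1}f'\rangle,\qquad k\ge2.
\end{equation}

\subsection{Strong convergence}
We say that $A_d$ \textbf{converges strongly} to $\mu$ if, in probability, its empirical eigenvalue distribution tends weakly to $\mu$ and the largest distance from an eigenvalue to $\supp\mu$ tends to zero. For instance, $W/(md)$ converges strongly to $\pi_c$ when $s/(md)\to c\in(0,\infty)$ \cite{BY}.

\begin{thm}[Collins and Male \cite{CM}]\label{CM}
Let $A_d\in M_m\otimes M_d$ be self-adjoint, unitarily invariant and strongly convergent to $\mu$. Let $a$ be a free model for $\mu$. Then, for each fixed $\varphi:M_m\to M_n$, we have $\lmin(A_d^\varphi)\to\lmin(a^\varphi)$ in probability.
\end{thm}

This form follows from \cite[Thm.~1.4]{CM}, which says that an independent Haar unitary can be adjoined to any strongly convergent family. Apply it to the matrix units together with the diagonal matrix that lists the eigenvalues of $A_d$ in uniformly random order. The $m$ diagonal blocks of that matrix converge strongly to classically independent variables of law $\mu$. Matrix coefficients of fixed size are allowed by \cite[Prop.~7.3]{Male}.

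For coefficients of growing size we use the next theorem. A GUE matrix of size $k$ has density proportional to $\exp(-\frac k2\Tr \mathbf X^2)$.

\begin{thm}[{\cite[Thm.~1.1]{CGV}}]\label{CGV}
Let $\mathbf X_1,\dots,\mathbf X_r$ be independent GUE matrices of size $d$, and let $\mathbf s_1,\dots,\mathbf s_r$ be free standard semicircular variables. For each $q$ there is $b=b(q,r)>0$ with the following property. If $\varepsilon\in(0,1]$ and $P$ is a noncommutative polynomial of degree at most $q$ with coefficients in $M_n$, where $n\le e^{bd\varepsilon^2}$, then
\[
\PP\big(\|P(\mathbf X_1,\dots,\mathbf X_r)\|>(1+\varepsilon)\|P(\mathbf s_1,\dots,\mathbf s_r)\|\big)\le\frac{d}{b\varepsilon}\,e^{-bd\varepsilon^2}.
\]
\end{thm}

\section{The twisted $\mathbb Z_2$-circulant decomposition}\label{sec-twist}

In this section $m=2$. We begin with a result of Kraus, Cirac, Karnas and Lewenstein \cite{KCKL}, whose short proof we include.

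\begin{lemma}\label{circle}
Let $S,T,H\in M_d$ be self-adjoint and let $|\zeta|=1$. If $\begin{bmatrix}S&\zeta H\\ \bar\zeta H&T\end{bmatrix}$ is positive semidefinite, then it is separable.
\end{lemma}

\begin{proof}
Conjugating by a diagonal unitary of $M_2$, we may take $\zeta=1$. Since the separable cone is closed, we may assume that $S$ is invertible. Write $S^{-1/2}HS^{-1/2}=\sum_jt_jf_jf_j^*$, with $(f_j)$ an orthonormal basis and $t_j\in\R$. Then
\[
\begin{bmatrix}S&H\\H&T\end{bmatrix}
=\sum_j\begin{bmatrix}1&t_j\\t_j&t_j^2\end{bmatrix}\otimes S^{1/2}f_jf_j^*S^{1/2}+e_{22}\otimes(T-HS^{-1}H).
\]
The Schur complement $T-HS^{-1}H$ is positive semidefinite, so every term is separable.
\end{proof}

In Lemma \ref{circle}, the qubit factors lie on one great circle of the Bloch sphere. The next theorem uses two great circles. For earlier uses of trigonometric matrix polynomials and block Toeplitz matrices in the separability problem, see \cite{GB,Woerdeman}.

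\begin{thm}\label{criterion}
Let $A\in M_2\otimes M_d$ be self-adjoint. If the matrix $A^{(\alpha)}$ in \eqref{twist} is positive semidefinite for every $\alpha\in\R$, then $A$ is separable. Consequently, for every self-adjoint $A$,
\begin{equation}\label{sandwich}
\min_\alpha\lmin(A^{(\alpha)})\ \le\ \lsep(A)\ \le\ \lmin(A^\Gamma).
\end{equation}
\end{thm}

\begin{proof}
Put $\zeta=e^{i\pi/4}$ and write $\zeta A_{12}=H+iK$ with $H$ and $K$ self-adjoint. Then $A_{12}=\bar\zeta H+\zeta K$ and $A_{21}=\zeta H+\bar\zeta K$. With
\[
N=\begin{bmatrix}0&H\\K&0\end{bmatrix},
\]
we have $X_g=\bar\zeta N+\zeta N^*$ and $Y_g=\zeta N+\bar\zeta N^*$. Therefore
\[
A^{(\alpha)}=X_e+wN+\bar wN^*,\qquad w=\bar\zeta e^{i\alpha}.
\]
As $\alpha$ varies, $w$ runs over the unit circle. Theorem \ref{FR} gives $X_e=Q_0^*Q_0+Q_1^*Q_1$ and $N=Q_0^*Q_1$.

Split $Q_j=[\,E_j\ \ F_j\,]$ into two blocks of size $2d\times d$. Comparing blocks, and using $K=K^*$, we find
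\[
A_{11}=E_0^*E_0+E_1^*E_1,\quad A_{22}=F_0^*F_0+F_1^*F_1,\quad H=E_0^*F_1,\quad K=F_0^*E_1=E_1^*F_0 .
\]
Hence
\[
A=[\,E_0\ \ \bar\zeta F_1\,]^*[\,E_0\ \ \bar\zeta F_1\,]+[\,E_1\ \ \zeta F_0\,]^*[\,E_1\ \ \zeta F_0\,].
\]
Both summands are positive semidefinite, and their upper right blocks are $\bar\zeta H$ and $\zeta K$. By Lemma \ref{circle}, both are separable.

The first inequality in \eqref{sandwich} follows because $(A-tI)^{(\alpha)}=A^{(\alpha)}-tI$. The second holds because separable matrices are PPT.
\end{proof}

As a first consequence, a fixed amount of dephasing on the qubit removes all PPT entanglement, whatever the value of $d$.

\begin{cor}
If $A\ge0$ and $A^\Gamma\ge0$, then $X_e+X_g/\sqrt2$ is separable.
\end{cor}

\begin{proof}
Conjugation by $\mathrm{diag}(I,-I)$ shows that the four matrices $X_e\pm X_g$ and $X_e\pm Y_g$ are positive semidefinite. Since $|\cos\alpha|+|\sin\alpha|\le\sqrt2$, their convex hull contains $X_e+(\cos\alpha\,X_g+\sin\alpha\,Y_g)/\sqrt2$. Now apply Theorem \ref{criterion}.
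\end{proof}

Let $P_0=I_2$, and let $P_1,P_2,P_3$ be the Pauli matrices in the usual order. A direct computation gives $A^{(\alpha)}=A^{\psi_\alpha}$, where
\begin{equation}\label{psi}
\psi_\alpha(b)=\frac12\sum_{k=0}^3\theta_kP_kbP_k,\qquad
(\theta_0,\theta_1,\theta_2,\theta_3)=(1+\cos\alpha,\ \sin\alpha,\ -\sin\alpha,\ 1-\cos\alpha).
\end{equation}
In particular $\|A^{(\alpha)}\|\le2\|A\|$. Formula \eqref{psi} shows that a free decomposition exists along the whole circle. This is an instance of the mixtures of orthogonal conjugations in \cite[\S7.6]{ANV}.

\begin{prop}\label{freecircle}
Let $a\in M_2(\mathcal A)$ be a free model for a compactly supported law $\mu$. Then $a^{(\alpha)}$ has law
\[
\mu_\alpha=D_{\theta_0/2}\mu\boxplus D_{\theta_1/2}\mu\boxplus D_{\theta_2/2}\mu\boxplus D_{\theta_3/2}\mu .
\]
If $A_d$ is self-adjoint, unitarily invariant and strongly convergent to $\mu$, then in probability
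\[
\min_\alpha\lmin(A_d^{(\alpha)})\longrightarrow\min_\alpha\lmin(a^{(\alpha)})=\min_\alpha\,\min\supp\mu_\alpha .
\]
\end{prop}

\begin{proof}
For $j\ne k$, the matrix $P_jP_k$ has trace zero. An alternating product of centered polynomials in the elements $P_kaP_k$ is therefore, after a cyclic rotation, an alternating product of centered polynomials in $a$ and traceless scalar matrices. Its trace vanishes. So the four elements $P_kaP_k$ are free, which gives the law of $a^{(\alpha)}$.

For each fixed $\alpha$, Theorem \ref{CM} gives $\lmin(A_d^{(\alpha)})\to\lmin(a^{(\alpha)})$. The convergence is uniform in $\alpha$, because $\|A^{(\alpha)}-A^{(\beta)}\|\le2|\alpha-\beta|\,\|A\|$ and $\|A_d\|$ is bounded in probability.
\end{proof}

Together with \eqref{sandwich}, this gives a sufficient condition for separability for every $\mu$. We next show that the condition is sharp when $\mu\in\ID$.

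\section{Optimality of the partial transpose}\label{sec-main}

In this section $m\ge2$ is arbitrary unless stated otherwise.

\subsection{The spectral edge of a block modification}
The maps $\psi_\alpha$ are in general not positive. However, they share three properties with the unital positive maps, and these are all that we will use.

\begin{definition}
A map $\varphi:M_m\to M_n$ is \textbf{admissible} if its Choi matrix $C$ satisfies
\[
\Tr_mC=I_n,\qquad \Tr_m(C^2)\le mI_n,\qquad C\ge-I .
\]
\end{definition}

\begin{lemma}\label{admissible}
Every unital positive map is admissible. For $m=2$, every $\psi_\alpha$ is admissible.
\end{lemma}

\begin{proof}
Let $\varphi\in\mathcal P_n$. The first condition is unitality. Let $(h_k)$ be a self-adjoint orthonormal basis of $M_m$ for the Hilbert--Schmidt product. Then $\sum_kh_k\otimes h_k=\sum_{i,j}e_{ij}\otimes e_{ji}$ and $\sum_kh_k^2=mI$. By Kadison's inequality,
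\[
\Tr_m(C^2)=\sum_{i,j}\varphi(e_{ij})\varphi(e_{ji})=\sum_k\varphi(h_k)^2\le\sum_k\varphi(h_k^2)=mI_n .
\]
For the third condition, integrate over the uniform probability measure on the unit sphere of $\C^m$:
\[
I+\sum_{i,j}e_{ij}\otimes e_{ij}=m(m+1)\int ee^*\otimes\bar e\bar e^*\,de .
\]
Applying $\varphi\otimes\mathrm{id}$ gives $I+C\ge0$.

The Choi matrices of the four maps $b\mapsto\frac12P_kbP_k$ are the projections onto the four Bell vectors. They are mutually orthogonal, and each has partial trace $I_2/2$. So the Choi matrix of $\psi_\alpha$ has eigenvalues $\theta_k\ge-1$, and
\[
\Tr_2C=\tfrac12\sum_k\theta_k\,I_2=I_2,\qquad \Tr_2(C^2)=\tfrac12\sum_k\theta_k^2\,I_2=2I_2 .\qedhere
\]
\end{proof}

The next lemma is an equality for the transposition. Its proof uses a quadratic majorant, as in Bennett's inequality \cite{Bennett}.

\begin{lemma}\label{bennett}
If $C$ is the Choi matrix of an admissible map and $0\le v<1$, then
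\[
\Tr_m\big[C^2(1+vC)^{-1}\big]\le\Big(\frac{m+1}{2(1+v)}+\frac{m-1}{2(1-v)}\Big)I_n .
\]
\end{lemma}

\begin{proof}
Put $q_2=(1-v)^{-1}(1+v)^{-2}>0$ and
\[
q(x)=\frac{x^2+vq_2(x+1)(x-1)^2}{1+vx}.
\]
If $v=0$, then $q(x)=x^2$. If $v>0$, the numerator vanishes at $x=-1/v$. In both cases $q$ is a quadratic polynomial $q_0+q_1x+q_2x^2$. Moreover $q(x)\ge x^2/(1+vx)$ for $x\ge-1$, with equality at $x=\pm1$. The three admissibility conditions now give
\[
\Tr_m\big[C^2(1+vC)^{-1}\big]\le\Tr_mq(C)\le(mq_0+q_1+mq_2)I_n=\Big(\frac{m+1}2q(1)+\frac{m-1}2q(-1)\Big)I_n .
\]
Since $q(\pm1)=1/(1\pm v)$, this is the claim.
\end{proof}

Fix $\mu\in\ID$, with $\gamma$ and $\sigma$ as in \eqref{LK}, and let $u_+=\max\supp\sigma$. For $y>u_+/m$ define
\begin{equation}\label{E}
\mathcal E(y)=\gamma-y-\int\Big(\frac{m+1}{2(my+u)}+\frac{m-1}{2(my-u)}\Big)d\sigma(u).
\end{equation}

\begin{lemma}\label{edge}
Every real $x<\lG_m(\mu)$ equals $\mathcal E(y)$ for some $y>u_+/m$.
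\end{lemma}

\begin{proof}
By \eqref{muGamma}, the cumulants of $\mu^\Gamma$ have the form \eqref{LK}, with the same $\gamma$ and with $\sigma$ replaced by
\[
\sigma^\Gamma=\frac{m+1}{2m}D_{1/m}\sigma+\frac{m-1}{2m}D_{-1/m}\sigma .
\]
Note that $\min\supp\sigma^\Gamma=-u_+/m$. Let $F$ be the reciprocal of the Cauchy transform $\int(z-t)^{-1}d\mu^\Gamma(t)$. For large $|z|$, the defining relation of the $R$-transform reads
\begin{equation}\label{Feq}
z=\gamma+F(z)+\int\frac{d\sigma^\Gamma(u)}{F(z)-u}.
\end{equation}
Since $F$ maps the upper half-plane into itself, \eqref{Feq} holds on that whole half-plane by analyticity. Taking imaginary parts gives $\int|F(z)-u|^{-2}d\sigma^\Gamma(u)<1$ there.

On $(-\infty,\lG_m(\mu))$ the function $F$ is real, continuous and strictly increasing. Its image is an interval $(-\infty,F_*)$. By Fatou's lemma,
\[
\int(t-u)^{-2}\,d\sigma^\Gamma(u)\le1\qquad\text{for all }t<F_* .
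\]
Integrate this in $t$ over a bounded open interval $J\subset(-\infty,F_*)$. Since $\int_J(t-u)^{-2}dt=\infty$ for $u\in J$, we get $\sigma^\Gamma(J)=0$. Thus $F_*\le-u_+/m$.

For $x<\lG_m(\mu)$, the number $y=-F(x)$ therefore exceeds $u_+/m$. Letting $z\to x$ in \eqref{Feq} gives $x=\mathcal E(y)$.
\end{proof}

We now bound $a^\varphi$ from below by completing a square on the Fock space. This method goes back to Lehner \cite{Lehner}. Lee \cite{Lee} recently applied it, with the same realization of the entries of $a$, to the free positive maps of \cite{CHN}. Here we combine it with Lemma \ref{bennett}.

\begin{thm}\label{free}
Let $a\in M_m(\mathcal A)$ be a free model for $\mu\in\ID$. For every $n$ and every admissible $\varphi:M_m\to M_n$,
\[
\lmin(a^\varphi)\ \ge\ \lG_m(\mu)=\sup_{y>u_+/m}\mathcal E(y).
\]
\end{thm}

\begin{proof}
Let $\mathcal K=L^2(\sigma)\otimes M_m$, where $M_m$ has the inner product $\frac1m\Tr(b^*b')$. Let $u$ denote multiplication by the variable on $L^2(\sigma)$, and let $M_m$ act on itself by left multiplication. On the Fock space $\mathcal F$ over $\mathcal K$ put
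\[
\hat a_{ij}=\gamma\delta_{ij}+\ell(1\otimes e_{ij})+\ell(1\otimes e_{ji})^*+\Lambda\Big(\frac um\otimes e_{ij}\Big).
\]
By \eqref{Fock}, for $k\ge2$,
\[
\kappa_k(\hat a_{i_1j_1},\dots,\hat a_{i_kj_k})=\int\Big(\frac um\Big)^{k-2}d\sigma(u)\cdot\frac1m\Tr(e_{i_1j_1}\cdots e_{i_kj_k}).
\]
These cumulants, and the means $\gamma\delta_{ij}$, agree with \eqref{Rcyclic}. So $a^\varphi$ and $\hat a^\varphi$ have the same law. The spectrum of $a^\varphi$ is the support of this law, and hence lies in the spectrum of $\hat a^\varphi$. It suffices to bound $\hat a^\varphi$ from below.

Regard $C=C_\varphi$ as an operator on $\C^n\otimes\mathcal K$. It commutes with $u$. Define $J:\C^n\to\C^n\otimes\mathcal K$ by $Jz=z\otimes1\otimes I_m$. The creation part of $\hat a^\varphi$ is
\[
\mathsf L=CJ\otimes1:\ \C^n\otimes\mathcal F\to\C^n\otimes\mathcal K\otimes\mathcal F .
\]
The annihilation part is $\mathsf L^*$, and the gauge part is $(uC/m)\otimes1$ on $\C^n\otimes\mathcal K\otimes\mathcal F$.

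Fix $y>u_+/m$. Since $C\ge-I$ and $0\le u\le u_+$, the operator $T=(y+uC/m)\otimes1$ is positive and invertible. Let $\xi\in\C^n\otimes\mathcal F$ be a unit vector, and let $\xi'$ be its component in $\C^n\otimes\mathcal K\otimes\mathcal F$. Then
\begin{align*}
\langle\xi,\hat a^\varphi\xi\rangle
&=\gamma+2\operatorname{Re}\langle\xi',\mathsf L\xi\rangle+\langle\xi',T\xi'\rangle-y\|\xi'\|^2\\
&\ge\gamma-y-\langle\xi,\mathsf L^*T^{-1}\mathsf L\xi\rangle .
\end{align*}
The operator $\mathsf L^*T^{-1}\mathsf L$ acts only on the factor $\C^n$, where it equals
\[
\frac1{my}\int\Tr_m\Big[C^2\Big(1+\frac{u}{my}C\Big)^{-1}\Big]d\sigma(u).
\]
By Lemma \ref{bennett} with $v=u/(my)$, this is at most the integral in \eqref{E}. Thus $\lmin(a^\varphi)\ge\sup_y\mathcal E(y)$.

Lemma \ref{edge} gives $\sup_y\mathcal E(y)\ge\lG_m(\mu)$. The reverse inequality follows by taking $\varphi$ to be the transposition, which is admissible by Lemma \ref{admissible}.
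\end{proof}

\subsection{Proof of Main Theorem}

\begin{thm}\label{main}
Let $A_d\in M_2\otimes M_d$ be self-adjoint, unitarily invariant and strongly convergent to a law $\mu\in\ID$. Then $\lsep(A_d)$ and $\lmin(A_d^\Gamma)$ both converge in probability to
\[
\lG_2(\mu)=\min\supp\big((D_{1/2}\mu)^{\boxplus3}\boxplus D_{-1/2}\mu\big).
\]
In particular, with probability tending to one, $A_d$ is separable if $\lG_2(\mu)>0$, and $A_d$ is not PPT if $\lG_2(\mu)<0$.
\end{thm}

\begin{proof}
Apply \eqref{sandwich} to $A_d$. The right side tends to $\lG_2(\mu)$ by Theorem \ref{CM}. The left side tends to $\min_\alpha\lmin(a^{\psi_\alpha})$ by Proposition \ref{freecircle}. This minimum is at least $\lG_2(\mu)$, by Lemma \ref{admissible} and Theorem \ref{free}.
\end{proof}

\subsection{Positive maps of growing size}
For general $m$, Theorems \ref{CM} and \ref{free} show that no fixed positive map improves on the transposition when $\mu\in\ID$. We now allow the map to depend on $A_d$ and to have size proportional to $d$.

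\begin{thm}\label{growing}
Fix $m\ge2$. Let $A_d\in M_m\otimes M_d$ be self-adjoint, unitarily invariant and strongly convergent to a law $\mu\in\ID$ whose support is an interval. For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one,
\[
\lmin(A_d^\varphi)\ge\lG_m(\mu)-\varepsilon\qquad\text{for all }n\le\delta d\text{ and all }\varphi\in\mathcal P_n .
\]
In particular, if $\lG_m(\mu)>0$, there is $\delta>0$ such that, with probability tending to one, the compression of $A_d$ to $\C^m\otimes V$ is separable for every subspace $V\subset\C^d$ with $\dim V\le\delta d$.
\end{thm}

\begin{proof}
Write $\lambda=\lG_m(\mu)$ and $M=1+\max\{|t|:t\in\supp\mu\}$. Fix $\eta\in(0,1)$ and put $L=1/\eta$. We first treat one map at a time. We then treat all maps on vectors with comparable Schmidt coefficients, and finally pass to arbitrary vectors.

\medskip
\textbf{Step 1: one map.} We use the quantile coupling of \cite[\S3]{CM}. Let $\mathbf X$ be a GUE matrix of size $md$. By unitary invariance, we may couple $\mathbf X$ and $A_d$ so that one Haar unitary diagonalizes both, with eigenvalues in increasing order.

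Let $f$ be the quantile function of $\mu$ composed with the semicircle distribution function. Since $\supp\mu$ is an interval, $f$ is continuous on $\R$. The empirical quantile functions of $A_d$ and of $f(\mathbf X)$ are monotone, and they converge in probability at each point of $[0,1]$ to the same continuous function. The convergence is therefore uniform, and $\|A_d-f(\mathbf X)\|\to0$ in probability.

Choose a real polynomial $p$ with $|p-f|\le\eta$ on $[-3,3]$. Let $\tilde p$ be the Lipschitz function that equals $p$ on $[-3,3]$ and is constant on each of the two remaining half-lines. Put $B=\tilde p(\mathbf X)$. Then $\|B\|\le M$ always, and with probability tending to one
\begin{equation}\label{AB}
B=p(\mathbf X),\qquad\|A_d-B\|\le2\eta .
\end{equation}

Let $(h_k)$ be the basis from Lemma \ref{admissible}. Then $\mathbf X=m^{-1/2}\sum_kh_k\otimes\mathbf X_k$, where the $\mathbf X_k$ are independent GUE matrices of size $d$. By Voiculescu's asymptotic freeness theorem, $x=m^{-1/2}\sum_kh_k\otimes\mathbf s_k$ is a standard semicircular element free from $M_m$. So $f(x)$ is a free model for $\mu$. For $\varphi\in\mathcal P_n$, Theorem \ref{free} gives
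\[
p(x)^\varphi\ge\lambda-m^2\eta,\qquad\|p(x)^\varphi\|\le m^2M .
\]

The positive element $m^2M-p(x)^\varphi$ is a polynomial in the $\mathbf s_k$ with coefficients in $M_n$. Its degree is at most $\deg p$ and its norm is at most $2m^2M$. Apply Theorem \ref{CGV} to it, with relative error $\eta/(2m^2M)$, and use \eqref{AB}. For all sufficiently large $d$ we obtain
\begin{equation}\label{median}
\PP\big(\lmin(B^\varphi)\ge\lambda-(m^2+1)\eta\big)\ge\tfrac34\qquad\text{for every }n\le d\text{ and }\varphi\in\mathcal P_n .
\end{equation}

\medskip
\textbf{Step 2: all maps, on vectors with small Schmidt coefficients.} For $n\le d$, let $\Xi_n$ be the set of unit vectors in $\C^n\otimes\C^d$ whose Schmidt coefficients are all at most $e^L/\sqrt n$. For $\varphi\in\mathcal P_n$ put
\[
\Phi_\varphi(\mathbf X)=\min_{\xi\in\Xi_n}\langle\xi,\tilde p(\mathbf X)^\varphi\xi\rangle .
\]
If $Z$ is the $d\times n$ matrix of coefficients of $\xi\in\Xi_n$, then
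\[
|\langle\xi,(b\otimes S)\xi\rangle|=|\Tr(Zb^tZ^*S)|\le e^Ln^{-1/2}\,\|b\|\,\|S\|_2 .
\]
Summing over the $m^2$ blocks gives $|\langle\xi,S^\varphi\xi\rangle|\le me^Ln^{-1/2}\|S\|_2$ for $S\in M_m\otimes M_d$. We also have $\|\tilde p(\mathbf X)-\tilde p(\mathbf X')\|_2\le\mathrm{Lip}(\tilde p)\|\mathbf X-\mathbf X'\|_2$, as one sees by taking matrix entries between eigenbases of $\mathbf X$ and $\mathbf X'$. Hence $\Phi_\varphi$ is Lipschitz for $\|\cdot\|_2$, with constant $me^L\mathrm{Lip}(\tilde p)/\sqrt n$.

The matrix $\sqrt{md}\,\mathbf X$ is a standard Gaussian vector. Gaussian concentration about the median, together with \eqref{median}, gives
\[
\PP\big(\Phi_\varphi<\lambda-(m^2+2)\eta\big)\le e^{-\beta nd},
\]
where $\beta>0$ does not depend on $n$, $d$ or $\varphi$.

For the norm $\max_{i,j}\|\varphi(e_{ij})\|$, the set $\mathcal P_n$ lies in the unit ball of a real normed space of dimension $m^2n^2$. So it contains an $\eta$-net with at most $(3/\eta)^{m^2n^2}$ points. Moving $\varphi$ by $\eta$ changes $\Phi_\varphi$ by at most $m^2M\eta$.

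Choose $\delta\in(0,1]$ with $m^2\delta\log(3/\eta)\le\beta/2$. A union bound shows that, outside an event of probability at most $\sum_{n\ge1}e^{-\beta nd/2}=o(1)$,
\begin{equation}\label{flat}
\Phi_\varphi\ge\lambda':=\lambda-(m^2+2+m^2M)\eta\qquad\text{for all }n\le\delta d\text{ and }\varphi\in\mathcal P_n .
\end{equation}

\medskip
\textbf{Step 3: arbitrary vectors.} Assume \eqref{flat}. Let $\varphi\in\mathcal P_n$ with $n\le\delta d$, and let $\xi=\sum_kt_k\,z_k\otimes w_k$ be the Schmidt decomposition of a unit vector, with all $t_k>0$. For $r\in\R$ put
\[
K_r=\{k:r\le\log t_k<r+L\},\qquad\xi_r=\sum_{k\in K_r}t_k\,z_k\otimes w_k .
\]
Suppose that $n'=|K_r|>0$, and identify the span of $\{z_k:k\in K_r\}$ with $\C^{n'}$. Then $\xi_r/\|\xi_r\|\in\Xi_{n'}$, and the compression of $\varphi$ to this span lies in $\mathcal P_{n'}$. So \eqref{flat} gives $\langle\xi_r,B^\varphi\xi_r\rangle\ge\lambda'\|\xi_r\|^2$. Since $\frac1L\int\|\xi_r\|^2dr=1$, it follows that
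\[
\frac1L\int\langle\xi_r,B^\varphi\xi_r\rangle\,dr\ge\lambda' .
\]

The set of $r$ for which $k,l\in K_r$ has length $(L-|\log(t_k/t_l)|)_+$. Hence the left side differs from $\langle\xi,B^\varphi\xi\rangle$ by at most
\[
\frac1L\sum_{i,j}\sum_{k,l}t_kt_l\,\big|\log(t_k/t_l)\big|\;\big|\langle z_k,\varphi(e_{ij})z_l\rangle\big|\;\big|\langle w_k,B_{ij}w_l\rangle\big| .
\]
The inequality $|t|\le\cosh t$ gives $t_kt_l|\log(t_k/t_l)|\le(t_k^2+t_l^2)/2$. By Cauchy--Schwarz, the product of the last two factors has sum at most $M$ over $l$ for fixed $k$, and likewise over $k$ for fixed $l$. The difference is therefore at most $m^2M/L=m^2M\eta$.

Together with \eqref{AB}, this shows that with probability tending to one
\[
\lmin(A_d^\varphi)\ge\lambda-(3m^2+2+2m^2M)\eta\qquad\text{for all }n\le\delta d\text{ and }\varphi\in\mathcal P_n .
\]
Taking $\eta$ small proves the first assertion.

For the second, take $\varepsilon=\lambda$. Let $A'$ be the compression of $A_d$ to $\C^m\otimes V$, where $\dim V=n\le\delta d$. For each $\varphi\in\mathcal P_n$, the matrix $(A')^\varphi$ is a compression of $A_d^\varphi\ge0$. Theorem \ref{horodecki} shows that $A'$ is separable.
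\end{proof}

\section{Applications to Wishart Matrices}\label{sec-wishart}

Let $W$ be as in \eqref{Wishart}, and let $\rho=W/\Tr W$. For $\mu=\pi_c$, substitute $\gamma=c$, $\sigma=c\delta_1$ and $v=1/(my)$ in \eqref{E}. Theorem \ref{free} gives
\begin{equation}\label{Wedge}
\lG_m(\pi_c)=\max_{0<v<1}\Big(c\,\frac{1-mv}{1-v^2}-\frac1{mv}\Big).
\end{equation}
The maximum is attained, since the expression tends to $-\infty$ at both ends of the interval.

The function $v(1-mv)/(1-v^2)$ is maximal on $(0,1)$ at $v_*=m-\sqrt{m^2-1}$, where it equals $v_*/2$. Since $2/(mv_*)=c_m$, the number $\lG_m(\pi_c)$ has the sign of $c-c_m$. This recovers the PPT threshold \eqref{cm} of \cite{BN}. Accordingly, part (2) of the next theorem is essentially known, and the new statement is part (1).

\begin{thm}\label{threshold}
Let $\rho$ be a random state on $\C^2\otimes\C^d$ induced by an environment of dimension $s$, and fix $\varepsilon>0$. As $sd\to\infty$:
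\begin{enumerate}
\item $\PP(\rho\text{ is separable})\to1$, uniformly over $s\ge(4+2\sqrt3+\varepsilon)d$;
\item $\PP(\rho\text{ is PPT})\to0$, uniformly over $s\le(4+2\sqrt3-\varepsilon)d$.
\end{enumerate}
\end{thm}

\begin{proof}
By compactness, it is enough to consider sequences along which $s/(2d)\to c\in[0,\infty]$, with $c\ne c_2=2+\sqrt3$.

If $0<c<\infty$, then $d\to\infty$. The result follows from Theorem \ref{main} applied to $W/(2d)$, and from the sign of \eqref{Wedge}.

If $c=\infty$, the standard bounds on the singular values of a Gaussian matrix give $\|W/s-I\|\to0$ in probability. Since $(W/s)^{(\alpha)}\ge1-2\|W/s-I\|$ for all $\alpha$, Theorem \ref{criterion} applies.

If $c=0$, then eventually $s<d$. Put $S=W_{11}+W_{22}$. Almost surely $\rank W=s<\min(d,2s)=\rank S$. Suppose that $W^\Gamma\ge0$. Then
\[
I_2\otimes S-W=(P_2\otimes I)\,W^\Gamma\,(P_2\otimes I)\ge0 .
\]
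Taking inverses on the range of $S$, we see that $(I_2\otimes S^{-1/2})W(I_2\otimes S^{-1/2})$ is a positive contraction with trace $\rank S$. This forces $\rank W\ge\rank S$, a contradiction.
\end{proof}

\begin{Example}
Take a uniformly random pure state of $N$ qubits. The joint state of the first qubit and the next $k$ qubits, where $1\le k<N$, is an induced state with $d=2^k$ and $s/d=2^{N-2k-1}$. Now $4<4+2\sqrt3<8$. So, with probability tending to one as $N\to\infty$, uniformly in $k$, the first qubit is separable from the next $k$ if $N\ge2k+4$, and it is entangled with them otherwise.
\end{Example}

\begin{Example}
Let $m=2$ and $s/(2d)\to c\in(0,c_2)$. Consider the least $p$ for which $(1-p)\rho+pI/(2d)$ is separable. Since $\Tr W\sim c(2d)^2$, Theorem \ref{main} shows that this $p$ converges in probability to
\[
\frac{|\lG_2(\pi_c)|}{c+|\lG_2(\pi_c)|}.
\]
The least $p$ for which the mixture is PPT has the same limit. The case $s=2d$ is the Lebesgue measure on the set of states, and there \eqref{Wedge} gives a limit of about $0.496$.
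\end{Example}

For large $m$ the two thresholds differ; compare \cite{ASY,Nechita}. Theorem \ref{growing} shows that the entanglement which survives above the PPT threshold cannot be seen on any small subspace of $\C^d$.

\begin{thm}\label{hidden}
Fix $m\ge2$, and let $\rho$ be a random induced state on $\C^m\otimes\C^d$ with $s/(md)\to c\in(c_m,\infty)$. There is $\delta=\delta(m,c)>0$ such that the following hold with probability tending to one.
\begin{enumerate}
\item The compression of $\rho$ to $\C^m\otimes V$ is separable for every subspace $V\subset\C^d$ with $\dim V\le\delta d$.
\item If $c<m/4$, then $\rho$ is entangled.
\end{enumerate}
The interval $(c_m,m/4)$ is nonempty for every $m\ge16$.
\end{thm}

\begin{proof}
Since $c>1$, the support of $\pi_c$ is an interval. So (1) follows from Theorem \ref{growing}.

For (2), note that $W$ is almost surely invertible for large $d$. For a unit vector $e\in\C^m$, put $R_e=(e^*\otimes I)W^{-1}(e\otimes I)$. When $e$ is the first basis vector, the Schur complement formula gives $R_e^{-1}=G_1(I-\Pi)G_1^*$. Here $G_1$ consists of the first $d$ rows of $G$, and $\Pi$ is the projection onto the span of the adjoints of the other rows. By unitary invariance, for every $e$ the matrix $R_e^{-1}$ is thus a Wishart matrix of size $d$ with $s-(m-1)d$ degrees of freedom. Hence, in probability,
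\[
d\,\lmin(R_e)\longrightarrow\frac1b,\qquad b=\big(1+\sqrt{cm-m+1}\big)^2 .
\]
Since $c>1$, the norm $d\|W^{-1}\|$ is bounded in probability. A finite net in the unit sphere of $\C^m$ then shows that the convergence is uniform in $e$. Therefore
\[
\langle v,W^{-1}v\rangle\ge\frac{1-o(1)}{bd}\,\|v\|^2\qquad\text{for all product vectors }v .
\]

If $W=\sum_jv_jv_j^*$ with product vectors $v_j$, then
\[
md=\sum_j\langle v_j,W^{-1}v_j\rangle\ge\frac{1-o(1)}{bd}\Tr W=(1-o(1))\,\frac{cm}{b}\,md .
\]
This fails with probability tending to one when $cm>b$. That inequality is equivalent to $m-2>2\sqrt{cm-m+1}$, that is, to $c<m/4$. Finally, $c_m<4\le m/4$ for $m\ge16$.
\end{proof}

\begin{thebibliography}{KCKL00}

\bibitem[And73]{Ando} T. Ando, Structure of operators with numerical radius one, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 11--15.

\bibitem[AM21]{AM} O. Arizmendi and J. A. Mingo, The cyclic group and the transpose of an $R$-cyclic matrix, \emph{J. Operator Theory} 85 (2021), 135--151.

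\bibitem[ANV16]{ANV} O. Arizmendi, I. Nechita and C. Vargas, On the asymptotic distribution of block-modified random matrices, \emph{J. Math. Phys.} 57 (2016); arXiv:1508.05732.

\bibitem[AZ26]{AZ} O. Arizmendi and J. Zazueta-Obeso, Freeness for the $G$-circulant decomposition of the partial transpose of random matrices, arXiv:2609.09648.

\bibitem[Aub12]{Aubrun} G. Aubrun, Partial transposition of random states and non-centered semicircular distributions, \emph{Random Matrices Theory Appl.} 1 (2012), 1250001.

\bibitem[ASY14]{ASY} G. Aubrun, S. J. Szarek and D. Ye, Entanglement thresholds for random induced states, \emph{Comm. Pure Appl. Math.} 67 (2014), 129--171.

\bibitem[BY93]{BY} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, \emph{Ann. Probab.} 21 (1993), 1275--1294.

\bibitem[BN13]{BN} T. Banica and I. Nechita, Asymptotic eigenvalue distributions of block-transposed Wishart matrices, \emph{J. Theoret. Probab.} 26 (2013), 855--869.

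\bibitem[Ben62]{Bennett} G. Bennett, Probability inequalities for the sum of independent random variables, \emph{J. Amer. Statist. Assoc.} 57 (1962), 33--45.

\bibitem[CGV24]{CGV} C.-F. Chen, J. Garza-Vargas and R. van Handel, A new approach to strong convergence II. The classical ensembles, arXiv:2412.00593.

\bibitem[CHN17]{CHN} B. Collins, P. Hayden and I. Nechita, Random and free positive maps with applications to entanglement detection, \emph{Int. Math. Res. Not.} (2017), 869--894.

\bibitem[CM14]{CM} B. Collins and C. Male, The strong asymptotic freeness of Haar and deterministic matrices, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47 (2014), 147--163.

\bibitem[GB02]{GB} L. Gurvits and H. Barnum, Largest separable balls around the maximally mixed bipartite quantum state, \emph{Phys. Rev. A} 66 (2002), 062311.

\bibitem[HHH96]{HHH} M. Horodecki, P. Horodecki and R. Horodecki, Separability of mixed states: necessary and sufficient conditions, \emph{Phys. Lett. A} 223 (1996), 1--8.

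\bibitem[Hor97]{PH} P. Horodecki, Separability criterion and inseparable mixed states with positive partial transposition, \emph{Phys. Lett. A} 232 (1997), 333--339.

\bibitem[Joh13]{Johnston} N. Johnston, Separability from spectrum for qubit--qudit states, \emph{Phys. Rev. A} 88 (2013), 062330.

\bibitem[KCKL00]{KCKL} B. Kraus, J. I. Cirac, S. Karnas and M. Lewenstein, Separability in $2\times N$ composite quantum systems, \emph{Phys. Rev. A} 61 (2000), 062302.

\bibitem[Lee26]{Lee} C.-Y. Lee, A reduction bound for entanglement detection by positive free maps, arXiv:2610.34338.

\bibitem[Leh99]{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients, \emph{Amer. J. Math.} 121 (1999), 453--486.

\bibitem[Mal12]{Male} C. Male, The norm of polynomials in large random and deterministic matrices, \emph{Probab. Theory Related Fields} 154 (2012), 477--532.

\bibitem[MP19]{MP} J. A. Mingo and M. Popa, Freeness and the partial transposes of Wishart random matrices, \emph{Canad. J. Math.} 71 (2019), 659--681.

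\bibitem[Nec18]{Nechita} I. Nechita, On the separability of unitarily invariant random quantum states: the unbalanced regime, \emph{Adv. Math. Phys.} (2018); arXiv:1802.00067.

\bibitem[NS06]{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem[Pau02]{Paulsen} V. Paulsen, \emph{Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.

\bibitem[Per96]{Peres} A. Peres, Separability criterion for density matrices, \emph{Phys. Rev. Lett.} 77 (1996), 1413--1415.

\bibitem[Ros68]{Rosenblum} M. Rosenblum, Vectorial Toeplitz operators and the Fej\'er--Riesz theorem, \emph{J. Math. Anal. Appl.} 23 (1968), 139--147.

\bibitem[Woe03]{Woerdeman} H. J. Woerdeman, Checking $2\times M$ separability via semidefinite programming, arXiv:quant-ph/0301058.

\end{thebibliography}

\end{document}
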